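# A Short Convergence Proof for Linearized Primal-Dual Methods with Total Variation Regularization and Finite Element Discretization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tian and Yuan proposed a linearized primal-dual method and its relaxed version for linear inverse problems with total variation regularization, discretized on a fixed finite element mesh. Under a condition on the step sizes, and for every relaxation factor in $(0,2)$, they established global convergence and worst-case $O(1/N)$ rates in the ergodic and nonergodic senses. We reprove these results, with the same hypotheses and constants, by substituting test points into one standard gap estimate whose remainder terms are kept. A primal minimizer paired with a varying dual point bounds the iterates, so no saddle point has to be supplied beforehand. The midpoint of two consecutive outputs shows that the step lengths are non-increasing. The proof is self-contained and uses no duality theorem, no theory of monotone operators and no fixed-point theorem.

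**Keywords:** Linear inverse problem, Saddle-point problem, Primal-dual method, Total variation, Finite element, Convergence rate

## 1 Introduction

Let $A$ be a linear operator with values in $L^2(\Omega)$, where $\Omega\subset\mathbb R^d$ is a bounded domain, and let $g\in L^2(\Omega)$. When the equation $Au=g$ is ill-posed and its solution is expected to have jumps, it is commonly regularized by the total variation. Following [2, 14], we fix a finite triangulation $\mathcal T_h$ of $\Omega$ and write $V:=\mathcal S^1(\mathcal T_h)$ for the continuous piecewise affine functions and $Q:=\mathcal L^0(\mathcal T_h)^d$ for the piecewise constant vector fields. The discretized model is

$$\min_{u\in V}\Big\{E(u):=\frac12\|Au-g\|^2+\alpha\int_\Omega|\nabla u|\,\mathrm dx\Big\},\qquad \alpha>0. \tag{1.1}$$

Here and below, $(\cdot,\cdot)$ and $\|\cdot\|$ are the $L^2$ scalar product and norm. The mesh never changes, so the subscript $h$ on functions is dropped.

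The set $B:=\{p\in Q:\|p\|_\infty\le1\}$ is convex and compact. Choosing $p=\nabla u/|\nabla u|$ on the elements where $\nabla u\ne0$, and $p=0$ elsewhere, we see that

$$E(u)=\max_{p\in B}\mathcal E(u,p),\qquad \mathcal E(u,p):=\frac12\|Au-g\|^2+\alpha(\nabla u,p). \tag{1.2}$$

Tian and Yuan [14] seek a saddle point of $\mathcal E$ on $Z:=V\times B$ by the primal-dual method of [4], with the data-fidelity term linearized and a relaxation step added. The scheme belongs to the family studied by Condat [6] and Vũ [15]. The main result of [14] is its convergence theory, which has four parts: strict contraction, global convergence, an ergodic rate and a nonergodic rate (Theorems 4.1, 4.2, 4.4 and 4.5 there). We prove all four. The finite element error estimate in [14] is independent of the algorithm and is not considered here.

The shortest route to these results that we know of is assembled from the later literature. It has three ingredients.

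1. A duality theorem provides a saddle point. Its existence is a standing assumption in general analyses such as [7, 8].
2. The scheme is identified with a proximal point algorithm (PPA), as in [11] and [7, Section 6]. One step is then firmly nonexpansive in a suitable metric. The Krasnosel'skiĭ–Mann theorem gives convergence, and its quantitative form [9, Theorem 1] gives the nonergodic rate.
3. A one-step estimate for the primal-dual gap gives the ergodic rate [5, 12].

Our observation is that the third ingredient suffices. We sum the gap estimate over a range of iterations and keep its remainder terms. Each assertion then comes from a choice of the range and of the test point.

| Iterations | Test point | Conclusion |
|---|---|---|
| $n$ | any saddle point | strict contraction |
| $0,\dots,N$ | a minimizer of $E$, paired with a dual point depending on $N$ | bounded iterates, square-summable steps |
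| $0,\dots,N$ | arbitrary | ergodic rate |
| $n,\ n+1$ | the midpoint of the two outputs | non-increasing step lengths |

The second choice replaces the duality theorem. It produces the dual solution as a limit of the iteration. The fourth choice removes the need for a separate nonexpansiveness estimate.

The paper proceeds as follows. Section 2 recalls the algorithm, fixes the notation and compares our argument with earlier ones. Section 3 contains the proof, and Section 4 concludes.

## 2 Algorithms

In this section, we state the method of [14] and introduce the metric and the gap function used to analyze it.

### 2.1 The Relaxed Linearized Primal-Dual Method

Let $\|A\|$ and $\|\nabla\|$ be the $L^2$ operator norms of $A$ and $\nabla$ on $V$, or any upper bounds for them. Nothing is required of $A:V\to L^2(\Omega)$ except linearity.

**Algorithm 1** ([14, Algorithm 2]).

**Input:** Any $\mu^0=(u^0,p^0)\in V\times Q$, a factor $\rho\in(0,2)$, and $\tau,\sigma>0$ satisfying

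$$\Big(\frac1\tau-\|A\|^2\Big)\frac\sigma\tau>\alpha^2\|\nabla\|^2. \tag{2.1}$$

**For** $n=0,1,2,\dots$, compute the output $\bar\mu^n=(\bar u^n,\bar p^n)$ and the next iterate $\mu^{n+1}=(u^{n+1},p^{n+1})$ by

$$\bar u^n=\arg\min_{v\in V}\Big\{(Au^n-g,Av)+\alpha(\nabla v,p^n)+\frac1{2\tau}\|v-u^n\|^2\Big\}, \tag{2.2a}$$

$$\bar p^n=\arg\max_{q\in B}\Big\{\alpha\big(\nabla(2\bar u^n-u^n),q\big)-\frac\sigma{2\tau}\|q-p^n\|^2\Big\}, \tag{2.2b}$$

$$\mu^{n+1}=\mu^n-\rho e^n,\qquad\text{where } e^n:=\mu^n-\bar\mu^n. \tag{2.2c}$$

The choice $\rho=1$ gives the unrelaxed method [14, Algorithm 1]. The outputs $\bar\mu^n$ always belong to $Z$, although the iterates $\mu^n$ need not.

### 2.2 The Metric and the Gap Function

For $\mu=(u,p)$ and $\nu=(v,q)$ in $V\times Q$, the symmetric bilinear form used in [14] is

$$\langle\mu,\nu\rangle_M:=\frac1\tau(u,v)-(Au,Av)-\alpha(p,\nabla v)-\alpha(\nabla u,q)+\frac\sigma\tau(p,q). \tag{2.3}$$

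The Cauchy–Schwarz inequality gives

$$\langle\mu,\mu\rangle_M\ge\Big(\frac1\tau-\|A\|^2\Big)\|u\|^2-2\alpha\|\nabla\|\,\|u\|\,\|p\|+\frac\sigma\tau\|p\|^2.$$

By (2.1), the right-hand side is a positive definite quadratic form in $(\|u\|,\|p\|)$. Hence (2.3) is a scalar product on the finite-dimensional space $V\times Q$. Its norm is denoted by $\|\cdot\|_M$.

The gap function is

$$G(\mu,\nu):=\mathcal E(u,q)-\mathcal E(v,p). \tag{2.4}$$

It is continuous, convex in $\mu$, and antisymmetric: $G(\mu,\nu)=-G(\nu,\mu)$. A point $\mu^*=(u^*,p^*)\in Z$ is a *saddle point* if $\mathcal E(u^*,q)\le\mathcal E(u^*,p^*)\le\mathcal E(v,p^*)$ for all $(v,q)\in Z$. Equivalently,

$$G(\mu^*,\nu)\le0,\qquad\forall\,\nu\in Z. \tag{2.5}$$

### 2.3 Comparison with Earlier Proofs

The estimate in Lemma 3.1 below is not new. It is the gap estimate of Chambolle and Pock [5], derived in the manner of Lu and Yang [12], in the metric of [11, 14]. Its one-step form is a close relative of [14, (4.4)]. The passage from a cluster point to convergence of the whole sequence is also classical and appears in [4].

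What we contribute is the use of the second and fourth test points in the table. Both have antecedents.

- Maximizing the gap over a bounded dual set is the usual way to obtain a rate for the primal energy [4, 5]. It also underlies algorithmic proofs of the minimax theorem such as [10]. Here the same maximization bounds the remainder terms, and hence the iterates themselves. For linearly constrained problems, Malitsky [13] dispenses with multipliers by a different, purely primal argument.
- The monotonicity of the step lengths is well known [3, 9, 14]. It is normally proved by comparing the optimality conditions of two steps. Here it is a special case of the ergodic estimate. Evaluating a summed inequality at a mean of the iterates is a device from nonlinear ergodic theory [1].

We have not found this derivation of the four results elsewhere. The earlier proofs are already short once their cited theorems are granted. The simplification is that those theorems are no longer needed, and that the optimality conditions of the subproblems are used only once.

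## 3 Convergence Analysis

Throughout this section, $\{\mu^n\}$ and $\{\bar\mu^n\}$ are generated by Algorithm 1 with $\rho\in(0,2)$ under the condition (2.1). For $0\le m\le N$, we set

$$\tilde\mu_{m,N}:=\frac1{N-m+1}\sum_{n=m}^N\bar\mu^n\in Z,\qquad \tilde\mu_N=(\tilde u_N,\tilde p_N):=\tilde\mu_{0,N}.$$

### 3.1 The Basic Estimate

**Lemma 3.1.** *For all $0\le m\le N$ and all $\nu\in Z$, we have*

$$\|\mu^{N+1}-\nu\|_M^2+\rho(2-\rho)\sum_{n=m}^N\|e^n\|_M^2+2\rho(N-m+1)\,G(\tilde\mu_{m,N},\nu)\le\|\mu^m-\nu\|_M^2. \tag{3.1}$$

*Proof.* Fix $n$ and write $e^n=(a,b)$, $\nu=(v,q)$ and $w=\bar u^n-v$. The optimality conditions of (2.2a) and (2.2b) give

$$\frac1\tau(a,w)=(Au^n-g,Aw)+\alpha(p^n,\nabla w),\qquad \Big(\frac\sigma\tau b+\alpha\nabla(\bar u^n-a),\ \bar p^n-q\Big)\ge0.$$

Substituting $u^n=\bar u^n+a$ and $p^n=\bar p^n+b$, and using the convexity of $\mathcal E(\cdot,\bar p^n)$, we obtain

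$$\begin{aligned}
\frac1\tau(a,w)-(Aa,Aw)-\alpha(b,\nabla w)&=(A\bar u^n-g,Aw)+\alpha(\bar p^n,\nabla w)\ \ge\ \mathcal E(\bar u^n,\bar p^n)-\mathcal E(v,\bar p^n),\\
\Big(\frac\sigma\tau b-\alpha\nabla a,\ \bar p^n-q\Big)&\ge\alpha(\nabla\bar u^n,q-\bar p^n)\ =\ \mathcal E(\bar u^n,q)-\mathcal E(\bar u^n,\bar p^n).
\end{aligned}$$

By (2.3) and (2.4), the sum of these two lines is $\langle e^n,\bar\mu^n-\nu\rangle_M\ge G(\bar\mu^n,\nu)$. Since $\mu^n=\bar\mu^n+e^n$ and $\mu^{n+1}=\bar\mu^n+(1-\rho)e^n$, it follows that

$$\begin{aligned}
\|\mu^n-\nu\|_M^2-\|\mu^{n+1}-\nu\|_M^2&=\rho(2-\rho)\|e^n\|_M^2+2\rho\langle e^n,\bar\mu^n-\nu\rangle_M\\
&\ge\rho(2-\rho)\|e^n\|_M^2+2\rho\,G(\bar\mu^n,\nu).
\end{aligned}$$

Summing over $n=m,\dots,N$ and using the convexity of $G(\cdot,\nu)$ gives (3.1). □

From now on, the subproblems (2.2a) and (2.2b) enter only through (3.1).

### 3.2 Global Convergence

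We begin with the contraction property. At this stage we do not claim that a saddle point exists.

**Theorem 3.1** (Strict contraction). *For every saddle point $\mu^*$ and every $n\ge0$, we have*

$$\|\mu^{n+1}-\mu^*\|_M^2\le\|\mu^n-\mu^*\|_M^2-\rho(2-\rho)\|\mu^n-\bar\mu^n\|_M^2. \tag{3.2}$$

*Proof.* Take $m=N=n$ and $\nu=\mu^*$ in (3.1). By (2.5), $G(\bar\mu^n,\mu^*)=-G(\mu^*,\bar\mu^n)\ge0$. □

The next theorem proves existence and convergence together.

**Theorem 3.2** (Global convergence). *The sequence $\{\mu^n\}$ converges to a saddle point $\mu^\infty=(u^\infty,p^\infty)$, and $u^\infty$ minimizes $E$ in $V$. If $\operatorname{Ker}(A)=\{0\}$, then $u^\infty$ is the only minimizer.*

*Proof.* The energy $E(u)$ is a continuous coercive function of the pair $(Au,\nabla u)$, and these pairs form a finite-dimensional linear space. Hence $E$ has a minimizer $\hat u\in V$. Since $B$ is compact,

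$$R:=\max_{q\in B}\|\mu^0-(\hat u,q)\|_M<\infty.$$

For each $N$, use (1.2) to choose $q_N\in B$ with $\mathcal E(\tilde u_N,q_N)=E(\tilde u_N)$, and let $\nu_N:=(\hat u,q_N)$. Then

$$G(\tilde\mu_N,\nu_N)=E(\tilde u_N)-\mathcal E(\hat u,\tilde p_N)\ge E(\tilde u_N)-E(\hat u)\ge0.$$

Thus (3.1) with $m=0$ and $\nu=\nu_N$ yields

$$\|\mu^{N+1}-\nu_N\|_M^2+\rho(2-\rho)\sum_{n=0}^N\|e^n\|_M^2+2\rho(N+1)\big(E(\tilde u_N)-E(\hat u)\big)\le R^2. \tag{3.3}$$

All three terms on the left are nonnegative, and $\|\mu^0-\nu_N\|_M\le R$. Therefore $\{\mu^n\}$ is bounded and $e^n\to0$.

Take a convergent subsequence $\mu^{n_j}\to\mu^\infty$. Since $e^n\to0$, the points $\bar\mu^{n_j}$ and $\mu^{n_j+1}$ have the same limit. In particular $\mu^\infty\in Z$, because $Z$ is closed. For any $\nu\in Z$, letting $j\to\infty$ in (3.1) with $m=N=n_j$ gives $G(\mu^\infty,\nu)\le0$. So $\mu^\infty$ is a saddle point. By Theorem 3.1, the sequence $\|\mu^n-\mu^\infty\|_M$ is non-increasing. It tends to zero along a subsequence, and hence $\mu^n\to\mu^\infty$.

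Finally, (1.2) and (2.5) give

$$E(u^\infty)=\max_{q\in B}\mathcal E(u^\infty,q)\le\mathcal E(v,p^\infty)\le E(v),\qquad\forall\,v\in V.$$

If $\operatorname{Ker}(A)=\{0\}$, then $E$ is strictly convex and its minimizer is unique. □

### 3.3 Convergence Rate

Both rates are read off from (3.1).

#### 3.3.1 Convergence Rate in the Ergodic Sense

The accuracy criterion in [14] is stated in terms of the mapping $F$ defined by

$$\big(F(v,q),(w,r)\big):=(Av-g,Aw)+\alpha(q,\nabla w)-\alpha(\nabla v,r).$$

Expanding the square in $\mathcal E$ shows that, for $\mu=(u,p)$ and $\nu=(v,q)$,

$$\big(F(\nu),\mu-\nu\big)=G(\mu,\nu)-\frac12\|A(u-v)\|^2. \tag{3.4}$$

**Theorem 3.3** (Convergence rate in the ergodic sense). *For every $N\ge0$ and every $\nu\in Z$, we have*

$$\big(F(\nu),\tilde\mu_N-\nu\big)\le G(\tilde\mu_N,\nu)\le\frac{\|\nu-\mu^0\|_M^2}{2\rho(N+1)}. \tag{3.5}$$

*Proof.* The first inequality follows from (3.4). The second is (3.1) with $m=0$, after its first two terms are dropped. □

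Restricting (3.5) to $\|\nu-\tilde\mu_N\|_M\le1$ gives [14, Theorem 4.4].

**Remark 3.1.** The estimate (3.3) also contains a rate for the energy. With $R$ as in the proof of Theorem 3.2,

$$E(\tilde u_N)-\min_VE\le\frac{R^2}{2\rho(N+1)}.$$

**Remark 3.2.** In [14], solutions are also described by variational inequalities. Our proofs do not use these descriptions, but their equivalence with (2.5) is immediate. For $\mu,\nu\in Z$, the identity (3.4) and the antisymmetry of $G$ give

$$\big(F(\mu),\nu-\mu\big)\le G(\nu,\mu)\le\big(F(\nu),\nu-\mu\big).$$

Fix $\mu$. If one of these three quantities is nonnegative for all $\nu\in Z$, then so are those to its right. To return from the third to the first, replace $\nu$ by $\mu+t(\nu-\mu)$, divide by $t$ and let $t\downarrow0$. The third condition defines a convex set of points $\mu$, so this also recovers [14, Theorem 4.3].

#### 3.3.2 Convergence Rate in a Nonergodic Sense

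We now test (3.1) at the average itself, where the gap vanishes.

**Lemma 3.2.** *The sequence $\{\|e^n\|_M\}$ is non-increasing.*

*Proof.* Write $x=e^n$ and $y=e^{n+1}$. Apply (3.1) with $m=n$, $N=n+1$ and $\nu=\tilde\mu_{n,n+1}=\frac12(\bar\mu^n+\bar\mu^{n+1})$. We have

$$G(\nu,\nu)=0,\qquad\mu^n-\mu^{n+2}=\rho(x+y),\qquad\mu^n+\mu^{n+2}-2\nu=x+(1-\rho)y.$$

Factoring the difference of squares in (3.1) and dividing by $\rho$ therefore gives

$$(2-\rho)\big(\|x\|_M^2+\|y\|_M^2\big)\le\big\langle x+y,\ x+(1-\rho)y\big\rangle_M.$$

Using $2\langle x,y\rangle_M=\|x\|_M^2+\|y\|_M^2-\|x-y\|_M^2$, this rearranges to

$$\rho\big(\|x\|_M^2-\|y\|_M^2\big)\ge(2-\rho)\|x-y\|_M^2\ge0.\qquad\square$$

**Theorem 3.4** (Convergence rate in a nonergodic sense). *For every saddle point $\mu^*$ and every $N\ge0$, we have*

$$\|\mu^N-\mu^{N+1}\|_M^2\le\frac{\rho}{2-\rho}\cdot\frac{\|\mu^0-\mu^*\|_M^2}{N+1}. \tag{3.6}$$

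*Proof.* Lemma 3.2 and the sum of (3.2) over $n=0,\dots,N$ give

$$\rho(2-\rho)(N+1)\|e^N\|_M^2\le\rho(2-\rho)\sum_{n=0}^N\|e^n\|_M^2\le\|\mu^0-\mu^*\|_M^2.$$

Since $\mu^N-\mu^{N+1}=\rho e^N$, this is (3.6). □

## 4 Conclusions

We derived the convergence theory of the linearized primal-dual methods in [14] from the single estimate (3.1), for a fixed mesh, under the condition (2.1) and for all $\rho\in(0,2)$. Theorems 3.1–3.4 recover Theorems 4.1, 4.2, 4.4 and 4.5 of [14] with their original constants. The existence of a saddle point, the convergence of the dual iterates and an ergodic rate for the energy follow without additional work. The argument relies on two features of the discretized model. The dual set $B$ is bounded, which allows the test point to vary with $N$. The spaces are finite-dimensional, which provides a minimizer and a convergent subsequence.

## References

[1] J.-B. Baillon, *Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert*, C. R. Acad. Sci. Paris Sér. A-B, 280 (1975), pp. A1511–A1514.

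[2] S. Bartels, *Total variation minimization with finite elements: convergence and iterative solution*, SIAM J. Numer. Anal., 50 (2012), pp. 1162–1180.

[3] H. Brézis and P.-L. Lions, *Produits infinis de résolvantes*, Israel J. Math., 29 (1978), pp. 329–345.

[4] A. Chambolle and T. Pock, *A first-order primal-dual algorithm for convex problems with applications to imaging*, J. Math. Imaging Vision, 40 (2011), pp. 120–145.

[5] A. Chambolle and T. Pock, *On the ergodic convergence rates of a first-order primal-dual algorithm*, Math. Program., 159 (2016), pp. 253–287.

[6] L. Condat, *A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms*, J. Optim. Theory Appl., 158 (2013), pp. 460–479.

[7] L. Condat, D. Kitahara, A. Contreras, and A. Hirabayashi, *Proximal splitting algorithms for convex optimization: a tour of recent advances, with new twists*, SIAM Rev., 65 (2023), pp. 375–435. Section numbers refer to arXiv:1912.00137.

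[8] S. Dai and M. Yan, *Unified ergodic primal-dual gap rates with unhalved primal stepsizes*, arXiv:2606.21482, 2026.

[9] D. Davis and W. Yin, *Convergence rate analysis of several splitting schemes*, arXiv:1406.4834, 2014.

[10] Y. Freund and R. E. Schapire, *Adaptive game playing using multiplicative weights*, Games Econom. Behav., 29 (1999), pp. 79–103.

[11] B. S. He and X. M. Yuan, *Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective*, SIAM J. Imaging Sci., 5 (2012), pp. 119–149.

[12] H. Lu and J. Yang, *On a unified and simplified proof for the ergodic convergence rates of PPM, PDHG and ADMM*, arXiv:2305.02165, 2023.

[13] Y. Malitsky, *The primal-dual hybrid gradient method reduces to a primal method for linearly constrained optimization problems*, arXiv:1706.02602, 2017.

[14] W. Y. Tian and X. M. Yuan, *Linearized primal-dual methods for linear inverse problems with total variation regularization and finite element discretization*, Inverse Problems, 32 (2016), 115011. Numbering refers to the preprint of September 20, 2016.

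[15] B. C. Vũ, *A splitting algorithm for dual monotone inclusions involving cocoercive operators*, Adv. Comput. Math., 38 (2013), pp. 667–681.
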